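\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\overline{#1}}
\newcommand{\aaoi}{\overline{\Delta}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Order-Optimal Policy for Evenly Spacing Sparse Updates from a Renewal Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that generates updates as a renewal process, whose inter-generation time has a density and a finite third moment. A policy sends some of the updates over a delay-free channel, and aims to space their generation times $T$ apart. We ask how small the mean squared spacing error can be if updates may wait for $\theta T$ time units on average. For a fixed source and $T\to\infty$, we show that the minimum is within absolute constant factors of $\bbE[\min(\epsilon,\epsilon')^2]+\bbE[\epsilon^2]/(1+\theta)$, for every $\theta>0$. Here $\epsilon$ is the distance from a fixed instant to the nearest update, and $\epsilon'$ is an independent copy. The first term alone gives the offline minimum, and the order of the second term of the offline age of information. For Poisson updates with mean inter-generation time $\mu$, a variance bound of $\mu^2/2$ has been claimed for all policies. We show that for large $T$ it fails at every $\theta>0$, by an amount of order $\theta\mu^2$ when $\theta\le1/2$.
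\end{abstract}

\section{Introduction}\label{sec:intro}

A source that has rare access to a channel must choose which of its updates to send. Under the \emph{age of information} (AoI) metric \cite{kaul}, it should choose evenly spaced ones. If the generation times of the chosen updates have mean spacing $T$ and variance $\beta$, then the average AoI (AAoI) is $T/2+\beta/(2T)$, plus a term for waiting and transmission. A lower bound that goes beyond $T/2$ therefore calls for an understanding of $\beta$ and of the waiting times.

Saurav \cite{saurav} treats these two quantities separately. Proposition~2 of that paper states that $\beta\ge\mu^2/2$ under every policy, for a Poisson source with mean inter-generation time $\mu$. The waiting times are bounded below by $0$. The argument for the proposition is that each spacing misses $T$ by at least the distance from the ideal instant to the nearest update. These distances are taken to be independent copies of $\epsilon$, the distance from a \emph{fixed} instant to the nearest update. However, a policy that holds updates back can look at the next period before it settles the current one, and can move the ideal instant to a favourable place. This raises the question studied in this paper: \emph{how much regularity can be bought by waiting?}

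We answer it, up to absolute constants, for every renewal source whose inter-generation time has a density and a finite third moment, in the sparse regime $T\to\infty$. Let $\epsilon'$ be an independent copy of $\epsilon$, and define
\begin{align}\label{eq:VM}
V=\bbE[\epsilon^2],\qquad M=\bbE[\min(\epsilon,\epsilon')^2].
\end{align}
With instantaneous transmission and average waiting time at most $\theta T$, the least mean squared spacing error is of order
\[
M+\frac{V}{1+\theta}
\]
(Theorem~\ref{thm:main}). Thus, knowing the entire future is worth, up to a constant factor, one additional independent draw of $\epsilon$. The ratio $V/M$ is unbounded over the class of sources.

Three consequences follow. First, for a Poisson source and large $T$, the value $\mu^2/2$ is correct in the limit $\theta\to0$, and is beaten at every $\theta>0$ (Theorem~\ref{thm:poisson}). Hence \cite[Proposition~2]{saurav} is false as stated. Second, \cite{saurav} interprets $\mu^2$ as the variance $\sigma^2$ of the inter-generation time, but no bound $\beta\ge c\sigma^2$ with absolute $c>0$ holds for renewal sources (Corollary~\ref{cor:variance}). Third, at transmission rate $1/T\to0$, the least AAoI exceeds $T/2$ by order $V/T$ for causal policies, and by order $M/T$ for offline policies (Theorem~\ref{thm:aoi}).

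In prior work, Saurav and Vaze \cite{sv1} found the minimum variance $\mu^2$ for Poisson sources and stationary policies that never hold an update. For general renewal sources, they compare against an offline policy whose variance they bound below by $0$ \cite{sv2}. Cutting a given sequence into nearly equal parts is also the line-breaking problem of Knuth and Plass \cite{knuth}, who compare line-by-line and global optimization. For random points, Cunden et al.\ \cite{cunden} study the subsequence that maximizes the smallest spacing. We know of no earlier characterization of the minimum variance with lookahead.

Our lower bound in terms of $M$ decomposes a path into dyadic scales and counts rounded paths. This method goes back to Leighton and Shor \cite{leighton}, and we use the same decomposition as Otto, Palmieri and Wagner \cite{otto}. Building a path from coarse to fine scales is also a familiar idea (see, e.g., \cite{ganguly}). The policy proposed here adds a way to steer around two nearby obstacles at once, with a lookahead that does not grow with the number of scales.

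The main limitation of our results is that the constants are not sharp. In particular, the exact offline constant for a Poisson source remains open. We place it between $1/(2\pi e)$ and $49/108$.

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:policy} presents the policy and the main theorem. Section~\ref{sec:sources} treats Poisson and heavy-tailed sources, and Section~\ref{sec:aoi} treats AAoI. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

Updates (henceforth, \emph{packets}) are generated at the points of a stationary renewal process $\cA\subset\bbR$. Throughout, the inter-generation time $X$ has a density, mean $\mu$, and $\bbE[X^3]<\infty$. A \emph{hole} is an open interval between consecutive points. We write $d(t,\cA)$ for the distance from $t$ to $\cA$, and $\epsilon=d(0,\cA)$. Then
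\begin{align}\label{eq:q}
q(r):=\bbP(\epsilon>r)=\frac1\mu\int_{2r}^\infty\bbP(X>x)\,dx .
\end{align}
Let $Q$ be the inverse of $q$ on $(0,1)$. The quantities \eqref{eq:VM} satisfy
\begin{align}
V&=\int_0^\infty2rq(r)\,dr=\int_0^1Q(u)^2du=\frac{\bbE[X^3]}{12\mu},\label{eq:V}\\
M&=\int_0^\infty2rq(r)^2dr=\int_0^12uQ(u)^2du.\label{eq:M}
\end{align}

\begin{definition}
A \emph{policy} $\pi$ selects points $0\le g_0<g_1<\cdots$ of $\cA$, and transmits these packets at finite times $s_0\le s_1\le\cdots$, where $s_i\ge g_i$. Transmission is instantaneous. Let $\cF_t$ contain the packet generations up to time $t$, and any independent randomness. The policy is \emph{causal} if each $s_i$ is a stopping time and $g_i$ is $\cF_{s_i}$-measurable. An \emph{offline} policy knows all of $\cA$, and uses $s_i=g_i$.
\end{definition}

Let $T_i=g_i-g_{i-1}$ and $W_i=s_i-g_i$. For a target spacing $T$, let $\delta_i=T_i-T$, and
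\[
\beta^\pi(T)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\delta_i^2,\quad
\av W^\pi=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nW_i .
\]
If $\av T^\pi=\lim_n g_n/n$ exists, then $\beta^\pi(\av T^\pi)$ is the empirical variance considered in \cite{saurav}. It is at most $\beta^\pi(T)$ for every $T$.

For $0<\theta<\infty$, let $\beta^\star(T,\theta)$ be the infimum of $\bbE[\beta^\pi(T)]$ over causal policies with $\av W^\pi\le\theta T$ almost surely (a.s.). Let $\beta^\star(T,\infty)$ be the infimum over offline policies. The objective is to characterize
\[
\beta_-(\theta)=\liminf_{T\to\infty}\beta^\star(T,\theta),\quad
\beta_+(\theta)=\limsup_{T\to\infty}\beta^\star(T,\theta).
\]
The law of $X$ is fixed in these limits, and the meaning of ``large $T$'' may depend on it. The letter $C$ denotes absolute constants.

We use the following form of the renewal theorem \cite[Sec.~VII.1]{asmussen}. If $X$ has a density and finite mean, and the process starts with a point at $0$, then the residual life at time $t$ converges in total variation to its stationary law as $t\to\infty$. By \eqref{eq:q}, that law is the law of $2\epsilon$. It follows that $\cA$ is mixing, and that distant windows are nearly independent.

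\begin{lemma}\label{lem:indep}
Fix $k$ and $R$. Let $t_1\ge S$, and $t_{i+1}-t_i\ge S$ for $i<k$. Whether the process is stationary or starts with a point at $0$, the joint law of the sets $(\cA-t_i)\cap[-R,R]$ converges in total variation to that of $k$ independent stationary copies, uniformly in the $t_i$, as $S\to\infty$.
\end{lemma}
\begin{IEEEproof}
The renewal theorem gives the claim for the first window. With probability $1-o(1)$, the first point after $t_i+R$ occurs within a further $S/2$. Restart the process at that point. Given the past, the residual life at $t_{i+1}-R$ is then within $o(1)$ of its stationary law. Induct on $i$.
\end{IEEEproof}

\section{Lower Bounds on $\beta$}\label{sec:lower}

The first bound does not use causality.

\begin{lemma}\label{lem:offline}
There is an absolute constant $c_0>0$ such that for each large $T$, a.s., every increasing sequence of points of $\cA$ has $\beta(T)\ge c_0M$.
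\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:offline}.
\end{IEEEproof}

The second bound accounts for the holes that a causal policy has not yet seen. Let $V_k=\bbE[\max_{l\le k}\epsilon_l^2]$, where $\epsilon_1,\dots,\epsilon_k$ are independent copies of $\epsilon$.

\begin{lemma}\label{lem:causal}
Fix an integer $k\ge1$ and $0<\eta\le1/4$. For a causal policy, let $\nu$ be the upper density of $\{i:W_i>(k-2\eta)T\}$. Then, a.s.,
\[
\beta^\pi(T)\ge\frac{(1-\nu)V_k}{(2k-1)^2}-o(1)\qquad(T\to\infty),
\]
where the error term is deterministic and does not depend on the policy.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:causal}.
\end{IEEEproof}

\begin{corollary}\label{cor:lower}
For $0<\theta\le\infty$, we have $M+V/(1+\theta)\le C\beta_-(\theta)$. For finite $\theta$, we also have $\beta_-(\theta)\ge(1-\theta)V$.
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:offline} gives $\beta_-(\theta)\ge c_0M$, which settles $\theta=\infty$. For finite $\theta$, Markov's inequality gives $\nu\le\theta/(k-2\eta)$. Letting $T\to\infty$ and then $\eta\to0$ in Lemma~\ref{lem:causal},
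\[
\beta_-(\theta)\ge(1-\theta/k)V_k/(2k-1)^2 .
\]
The choice $k=1$ proves the second claim. For the first, take $k=\lceil2\theta\rceil\le2(1+\theta)$. Since
\[
V_k=\int_0^1k(1-u)^{k-1}Q(u)^2du\ge\frac ke\int_0^{1/k}Q(u)^2du,
\]
we get $\frac1k\int_0^{1/k}Q^2\le8e\beta_-(\theta)$. By \eqref{eq:M}, $\frac1k\int_{1/k}^1Q^2\le M/2$. Adding the two gives $V/k\le C\beta_-(\theta)$.
\end{IEEEproof}

\begin{remark}
These lower bounds also apply to each source in a system with several independent sources and independent transmission delays, as in \cite{saurav}. Take $s_i$ to be the start of a transmission, and regard the other sources and the delays as independent randomness.
\end{remark}

\section{Multiscale Policy}\label{sec:policy}

By Lemma~\ref{lem:indep}, the packets near the instants $T,2T,\dots$ resemble independent copies $(\cA_i)_{i\in\bbZ}$ of $\cA$, which we call \emph{layers}. We design the policy for the layers first.

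\begin{definition}
A \emph{rule} chooses points $x_i\in\cA_i$, with $\bbE[x_i^2]<\infty$, of the form $x_i=\Phi_i(\cA_{i-b},\dots,\cA_{i+L_i})$. Here $b$ and the $L_i$ are deterministic non-negative integers, $i+L_i$ is non-decreasing, and $(\Phi_i,L_i)$ is periodic in $i$. The \emph{cost} and the \emph{lookahead} of the rule are the averages over one period of $\bbE[(x_i-x_{i-1})^2]$ and of $L_i$, respectively.
\end{definition}

\begin{lemma}\label{lem:transfer}
Consider a rule with cost $B$ and lookahead $L$, and let $\eta>0$. For each large $T$, there is a causal policy such that, a.s., $\beta^\pi(T)\le B+\eta$, $\av W^\pi\le LT+O(1)$, and $T\le\av T^\pi\le T+o(1/T)$. Hence $\beta_+(\theta)\le B$ for all $\theta>L$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

For small lookahead, rules that examine one or two layers at a time suffice.

\begin{lemma}\label{lem:local}
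Let $\eta>0$.
\begin{enumerate}
\item There is a rule with lookahead $0$ and cost at most $V+\eta$.
\item If $\cA$ is Poisson, then for each rational $L\in[0,1/2]$, there is a rule with lookahead $L$ and cost at most $\mu^2(1/2-5L/54)+\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

For large lookahead, we build a slowly varying function $y$ such that $y(i)$ usually avoids the long holes of $\cA_i$, dealing with the longest holes first. Define $\ell_0$ by $q(\ell_0/2)=1/2$, and let $\ell_j=5^j\ell_0$. A hole has \emph{level} $j\ge1$ if its length is in $(\ell_{j-1},\ell_j]$. A \emph{$j$-window} is an interval $[z,z+5\ell_j]$. It has three \emph{lanes} $[z+h,z+h+\ell_j]$, with \emph{offsets} $h\in\{0,2\ell_j,4\ell_j\}$. A level-$j$ hole meets at most one lane, so any two such holes leave an offset free.

Fix integers $k,J\ge1$. The points of $\frac12+2k\bbZ$ are called \emph{cuts}, and the intervals between consecutive cuts are called \emph{segments}. Layer $i$ \emph{belongs} to its nearest cut $c(i)$. The rule is given in Algorithm~\ref{alg}.

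\begin{algorithm}[t]
\caption{Multiscale rule.}\label{alg}
Set $y_J\equiv0$ on $\bbR$. For $j=J,\dots,1$, do the following.
\begin{enumerate}
\item In layer $i$, inspect the \emph{main} $j$-window, starting at $y_j(i)$, and the \emph{probe} $j$-window, starting at $y_j(c(i))$. The level-$j$ holes of $\cA_i$ that meet either window are \emph{found}. The layer is \emph{$j$-active} if exactly one hole has been found in it so far, and that hole has level $j$. An offset is \emph{allowed} for such a layer if its lane in the main window misses the hole.
\item On each side of a cut $c$, take the nearest layer belonging to $c$ whose probe window meets a level-$j$ hole (if any), and take the leftmost such hole. Let $h_j(c)$ be the least offset whose lane in the probe window misses these holes, of which there are at most two.
\item The $j$-active layers divide each segment into \emph{pieces}. A piece is \emph{short} if it is not the whole segment, and is strictly shorter than each adjacent piece of that segment. If a short piece joins two layers, set $h_j$ at both to the least offset allowed for both. If it joins a cut $c$ to a layer $i$, set $h_j(i)=h_j(c)$ if this is allowed. At each remaining $j$-active layer, use the least allowed offset.
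\item On each piece, extend $h_j$ continuously, so that it is constant on the outer thirds and linear on the middle third. Set $y_{j-1}=y_j+h_j$.
\end{enumerate}
Let $y=y_0$, and let $x_i$ be the point of $\cA_i$ nearest to $y(i)$.
\end{algorithm}

Step 3 is consistent, because two short pieces of a segment are never adjacent. Its purpose is that, away from the cuts, a quick change of lane needs three nearby obstacles. Step 2 makes the values at a cut depend only on the layers that belong to it, which bounds the lookahead.

\begin{lemma}\label{lem:multi}
For every $k\ge1$ and all sufficiently large $J$, Algorithm~\ref{alg} is a rule with lookahead $3k$ and cost at most $C(M+V/k)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:multi}.
\end{IEEEproof}

We can now state the trade-off between regularity and waiting.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $X$ has a density and $\bbE[X^3]<\infty$, for every $0<\theta\le\infty$,
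\[
\frac1C\Big(M+\frac V{1+\theta}\Big)\le\beta_-(\theta)\le\beta_+(\theta)\le C\Big(M+\frac V{1+\theta}\Big).
\]
For finite $\theta$, also $(1-\theta)V\le\beta_-(\theta)\le\beta_+(\theta)\le V$.
\end{theorem}
\begin{IEEEproof}
The lower bounds are Corollary~\ref{cor:lower}. Lemmas~\ref{lem:transfer} and \ref{lem:local} give $\beta_+(\theta)\le V$, which is at most $4V/(1+\theta)$ if $\theta\le3$. For $3<\theta<\infty$, let $k$ be the largest integer with $3k<\theta$. Then $1+\theta\le7k$, and Lemmas~\ref{lem:transfer} and \ref{lem:multi} give the upper bound. For $\theta=\infty$, let $k\to\infty$.
\end{IEEEproof}

Thus, a causal policy can come within a constant factor of the offline minimum if and only if $1+\theta$ is at least of order $V/M$.

\section{Poisson and Heavy-Tailed Sources}\label{sec:sources}

For a Poisson source, $V=\mu^2/2$ and $M=\mu^2/8$ have the same order, so explicit constants are needed to see the effect of waiting.

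\begin{theorem}\label{thm:poisson}
Let $\cA$ be Poisson. For $0<\theta\le1/2$,
\[
\frac{\mu^2}2(1-\theta)\le\beta_-(\theta)\le\beta_+(\theta)\le\frac{\mu^2}2\Big(1-\frac{5\theta}{27}\Big).
\]
Moreover, a.s., every increasing sequence of points of $\cA$ has $\beta(T)\ge\mu^2/(2\pi e)$ for every $T>0$.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Corollary~\ref{cor:lower}, and from Lemmas~\ref{lem:transfer} and \ref{lem:local} with $L\uparrow\theta$.

For the second, we use the usual volume bound for sphere covering. Fix rational $T$ and $0<b<\mu^2/(2\pi e)$. An $n$-dimensional ball of radius $\sqrt{nb}$ has volume at most $(2\pi eb)^{n/2}$. Hence the expected number of tuples $g_0<\dots<g_n$ in $\cA$ with $|g_0|\le n$ and $\sum_{i\le n}\delta_i^2\le nb$ is at most $(2n/\mu)(2\pi eb/\mu^2)^{n/2}$. This is summable, so a.s.\ every sequence has $\beta(T)\ge b$. The triangle inequality gives $\sqrt{\beta(T')}\le\sqrt{\beta(T)}+|T-T'|$, which extends the bound to all real $T$.
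\end{IEEEproof}

\begin{remark}
At $\theta=1/2$, the upper bound is $49\mu^2/108$. So for large $T$, a causal policy has empirical variance below $0.46\mu^2$, contrary to \cite[Proposition~2]{saurav}. Its spacings and waiting times have finite second moments, so its AAoI is finite, as that paper requires. The policy gains regularity at the price of a larger age, and we do not claim that it violates the AAoI bound of \cite[Lemma~1]{saurav}.
\end{remark}

For other sources, $M$ can be read off from the law of $X$.

\begin{corollary}\label{cor:variance}
If $X'$ is an independent copy of $X$, then
\begin{align}\label{eq:min4}
\frac{\bbE[\min(X,X')^4]}{128\mu^2}\le M\le\frac{\bbE[\min(X,X')^4]}{8\mu^2}.
\end{align}
The ratios $M/V$ and $M/\mathrm{Var}(X)$ can be arbitrarily small. Consequently, for every $\eta>0$, some renewal source has a causal policy with finite average waiting time and empirical variance less than $\eta\,\mathrm{Var}(X)$.
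\end{corollary}
\begin{IEEEproof}
Let $G(x)=q(x/2)$, so that $2M=\int xG^2$ and $\int x^3G'^2=\bbE[\min(X,X')^4]/(4\mu^2)$. Integration by parts gives $\int xG^2=\int x^2G|G'|$, so $\int xG^2\le\int x^3G'^2$ by the Cauchy--Schwarz inequality. The lower bound in \eqref{eq:min4} follows from $G(x)\ge x|G'(2x)|$.

Take a law with a density and tail asymptotic to $x^{-2}/\log x$, and condition it on $X\le H$. As $H\to\infty$, the mean has a positive finite limit, and $M$ stays bounded by \eqref{eq:min4}. However, $\mathrm{Var}(X)$ and $V$ diverge. Finally, apply Lemmas~\ref{lem:transfer} and \ref{lem:multi} with $k\ge V/M$.
\end{IEEEproof}

\section{AAoI Minimization at Low Transmission Rate}\label{sec:aoi}

The AoI is $\Delta(t)=t-g_i$ for $s_i\le t<s_{i+1}$, and the AAoI is $\aaoi^\pi=\limsup_{t\to\infty}t^{-1}\int_{s_0}^t\Delta(u)\,du$. Consider the policies for which $\av T^\pi$ exists and lies in $[T,\infty)$ a.s. Let $\aaoi_{\rm on}(T)$ and $\aaoi_{\rm off}(T)$ be the infima of $\bbE[\aaoi^\pi]$ over such causal and offline policies, respectively. There is no constraint on waiting.

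\begin{theorem}\label{thm:aoi}
If $X$ has a density and $\bbE[X^3]<\infty$, then as $T\to\infty$,
\begin{align*}
V/2-o(1)&\le T\big(\aaoi_{\rm on}(T)-T/2\big)\le4V+o(1),\\
M/C-o(1)&\le T\big(\aaoi_{\rm off}(T)-T/2\big)\le CM+o(1).
\end{align*}
\end{theorem}
\begin{IEEEproof}
We omit the superscript $\pi$. The area under $\Delta$ on $[s_0,s_n]$ is
\[
\sum_{i=1}^n\big(T_i^2/2+T_iW_i\big)+(W_n^2-W_0^2)/2 .
\]
If $\aaoi<\infty$, then $W_n^2=O(s_n)$, and so $s_n/n\to\av T$. Therefore $\aaoi\ge\av T/2$, and
\begin{align}\label{eq:aoi}
\aaoi\ge T-\frac{T^2}{2\av T}+\frac1{2\av T}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n(\delta_i^2+2T_iW_i).
\end{align}
Equality holds if all $W_i=0$, because $g_{n+1}/g_n\to1$.

For the lower bounds, it suffices to consider sample paths with $\aaoi\le T/2+\mu$. On these, $T\le\av T\le T+2\mu$, and \eqref{eq:aoi} gives $\aaoi-T/2\ge\beta(T)/(2T+4\mu)$. Lemma~\ref{lem:offline} now proves the offline bound. Also, the upper limit in \eqref{eq:aoi} is $O(T)$, while each index with $W_i>T/2$ contributes at least $T^2/4$ to the sum. Such indices thus have upper density $O(1/T)$. Lemma~\ref{lem:causal} with $k=1$ and $\eta=1/4$ proves the causal bound.

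For the offline upper bound, take the packets selected by Lemmas~\ref{lem:transfer} and \ref{lem:multi} with $k\ge V/M$, and send them without waiting. Since $\av T=T+o(1/T)$, the equality case of \eqref{eq:aoi} gives the claim.

For the causal upper bound, immediately send the first packet generated after each multiple of $T$. Its offset from that multiple is non-negative and distributed as $2\epsilon$. Hence the difference of two consecutive offsets has second moment at most $8V$. A packet is chosen twice in a row with probability $q(T/2)=o(T^{-2})$, and is then sent only once. The ergodic theorem gives $\beta(T)\le8V+o(1)$ and $T\le\av T\le T+o(1/T)$. Apply \eqref{eq:aoi} again.
\end{IEEEproof}

\section{Conclusion}

For renewal sources with a density and a finite third moment, we determined how evenly sparse updates can be spaced under any positive waiting budget $\theta T$, up to absolute constants. The minimum decreases from $\bbE[\epsilon^2]$ to the order of $\bbE[\min(\epsilon,\epsilon')^2]$ as $\theta$ grows. The same two quantities govern the second-order terms of the causal and offline AAoI. For Poisson sources, the results identify when the bound $\mu^2/2$ is valid. Finding the exact offline constant, and the trade-off when $T$ is comparable to $\mu$, are open problems.

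\begin{thebibliography}{10}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{saurav} K. Saurav, ``3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model,'' arXiv:2201.03502, 2022.
\bibitem{sv1} K. Saurav and R. Vaze, ``Minimizing the sum of age of information and transmission cost under stochastic arrival model,'' arXiv:2104.10905, 2021.
\bibitem{sv2} K. Saurav and R. Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{knuth} D. E. Knuth and M. F. Plass, ``Breaking paragraphs into lines,'' \emph{Software: Practice and Experience}, vol.~11, pp.~1119--1184, 1981.
\bibitem{cunden} F. D. Cunden, N. Cuppone, G. Gramegna, and P. Vivo, ``Maximal minimal spacing for random points,'' arXiv:2606.04837, 2026.
\bibitem{leighton} T. Leighton and P. Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, vol.~9, pp.~161--187, 1989.
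\bibitem{otto} F. Otto, M. Palmieri, and C. Wagner, ``On minimizing curves in a Brownian potential,'' arXiv:2503.12471, 2025.
\bibitem{ganguly} S. Ganguly, V. Ginsburg, and K. Nam, ``Last passage percolation in hierarchical environments,'' arXiv:2411.08018, 2024.
\bibitem{asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:offline}}\label{app:offline}

For integers $a\ge5$, let $u_a=2^{4-a}$ and $\rho_a=Q(u_a)$. Splitting \eqref{eq:M} over the intervals $[u_a,2u_a]$ gives $M\le3\sum_{a\ge5}u_a^2\rho_a^2$. Fix $A$ such that
\begin{align}\label{eq:A}
\sum_{a=5}^Au_a^2\rho_a^2\ge M/4 .
\end{align}
It suffices to consider sequences with $\beta(T)\le M$. Let $n=2^N$, and $\beta_n=\frac1n\sum_{i\le n}\delta_i^2$. Then $\beta_n\le2M$ for all large $n$.

\subsection{Decomposition into scales}

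For $0\le a\le N$, let $f_a:[0,n]\to\bbR$ interpolate $i\mapsto g_i-iT$ linearly between the multiples of $2^a$. Define $e_b\ge0$ and $\omega_a$ by
\[
e_b^2=\frac1n\int_0^n(f_b'-f_{b+1}')^2,\qquad
\omega_a=\sum_{b=0}^{N-1}2^{-|a-b|/2}e_b .
\]
The functions $f_b'-f_{b+1}'$ are orthogonal, so $\sum_be_b^2\le\beta_n$. Since $(\sum_{j\in\bbZ}2^{-|j|/2})^2<34$, Young's inequality gives
\begin{align}\label{eq:young}
\sum_a\omega_a^2\le34\beta_n .
\end{align}

Fix $a\in\{5,\dots,A\}$, and put $m=2^a$ and $K=n/m$. Divide $(0,n]$ into the $K$ \emph{blocks} $(tm,(t+1)m]$, and let $H_t$ be the maximum of $|f_0-f_a|$ on block $t$. The function $f_b-f_{b+1}$ consists of tents of width $2^{b+1}$, whose squared heights sum to $n2^{b-1}e_b^2$. By Minkowski's inequality,
\begin{align}\label{eq:fine}
\Big(\sum_tH_t^2\Big)^{1/2}\le\sum_{b<a}\sqrt{n2^b}\,e_b\le\sqrt K\,m\omega_a .
\end{align}
Next, $f_b'-f_{b+1}'$ is a step function with $n/2^b$ equal steps, so its total variation is at most $2(n/2^b)e_b$. The second difference $D_t=f_0((t+1)m)-2f_0(tm)+f_0((t-1)m)$ is $m$ times the jump of $f_a'$ at $tm$. As $f_N'$ is constant,
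\begin{align}\label{eq:coarse}
\sum_{t=1}^{K-1}|D_t|\le2Km\sum_{b\ge a}2^{a-b}e_b\le2Km\omega_a .
\end{align}

\subsection{Counting rounded paths}

Let $r=2\rho_a/5$, and suppose that $m\omega_a\le r$. Round $f_0(tm)$ to the nearest multiple $rz_t$ of $r$. By \eqref{eq:coarse},
\begin{align}\label{eq:z}
\sum_{t=1}^{K-1}|z_{t+1}-2z_t+z_{t-1}|\le4K .
\end{align}
Also, $|z_0|,|z_1|\le n$ for large $n$, since $z_0$ and $z_1$ do not depend on $n$.

Call block $t$ \emph{good} if $H_t\le2r$ and all its indices $i$ have $T_i\ge T/2$. By \eqref{eq:fine}, at most $K/4$ blocks violate the first condition. At most $8Mn/T^2$ violate the second, which is at most $K/4$ for large $T$. So at least $K/2$ blocks are good. Let $\tilde z$ be the piecewise linear function with $\tilde z(tm)=z_t$, and put $\tau_i=iT+r\tilde z(i)$. For $i$ in a good block, $|g_i-\tau_i|\le5r/2=\rho_a$. Hence these $\tau_i$ are at least $T/2-2\rho_a$ apart.

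Define a \emph{pattern} to be an integer vector $(z_0,\dots,z_K)$ satisfying \eqref{eq:z} and $|z_0|,|z_1|\le n$, together with a set of at least $K/2$ blocks whose times $\tau_i$ are at least $T/2-2\rho_a$ apart. It \emph{occurs} if each of these times is within $\rho_a$ of $\cA$. We have shown that $m\omega_a\le r$ forces a pattern to occur. The number of patterns is at most
\[
(2n+1)^2\cdot2^K\binom{5K}{K}\cdot2^K\le(2n+1)^22^{7K}.
\]

Fix a pattern, and examine its intervals $[\tau_i-\rho_a,\tau_i+\rho_a]$ from left to right. If one contains a point, restart the process at its first point. By the renewal theorem, the next interval is then empty with probability $q(\rho_a)+o(1)=16/m+o(1)$, which exceeds $12/m$ for large $T$. So the pattern occurs with probability at most $(1-12/m)^{n/2-1}\le e^{1-6K}$.

Since $2^7<e^6$, the Borel--Cantelli lemma shows that a.s.\ no pattern occurs for large $N$. Thus, for every sequence under consideration and all large $N$,
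\[
\omega_a>r/m=u_a\rho_a/40,\qquad5\le a\le A.
\]
With \eqref{eq:A} and \eqref{eq:young}, this gives $34\beta_n\ge M/6400$, and the lemma follows.

\section{Proof of Lemma~\ref{lem:causal}}\label{app:causal}

Since $V_k\le kV$, the claim needs proof only on sample paths with $\beta^\pi(T)\le V$. Let $\tau_i$ be the first point of $\cA$ at or after $s_i$. For $i\ge4k$, let $E_i\in\cF_{\tau_i}$ be the event that
\begin{enumerate}
\item[(a)] $\tau_i\le g_i+(k-\eta)T$, and
\item[(b)] $T_l\ge T/2$ for $i-4k<l\le i$.
\end{enumerate}

On the paths considered, (b) fails with upper density at most $16kV/T^2$. Suppose that (b) holds and $W_i\le(k-2\eta)T$, but (a) fails. Then $s_i$ lies in a hole longer than $\eta T$, whose left end is in $[g_i,g_i+kT]$. By (b), one hole accounts for at most $2k+1$ such indices. These holes occur at rate $\bbP(X>\eta T)/\mu$, and $\limsup g_n/n\le T+\sqrt V$. So such indices have upper density at most
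\[
(2k+1)(T+\sqrt V)\,\bbP(X>\eta T)/\mu=o(1).
\]
Therefore $E_i$ holds with lower density at least $1-\nu-o(1)$.

Fix $R$, let $T\ge R$, and define
\[
\phi_i=\min\Big\{R,\max_{k\le l<2k}d(g_i+lT,\cA)\Big\}^2 .
\]
Since $g_{i+l}\in\cA$, we have $d(g_i+lT,\cA)\le|\delta_{i+1}+\dots+\delta_{i+l}|$. Hence $\phi_i\le(2k-1)\sum_{l=1}^{2k-1}\delta_{i+l}^2$, and
\begin{align}\label{eq:phi}
\limsup_{n\to\infty}\frac1n\sum_{i\le n}\phi_i\le(2k-1)^2\beta^\pi(T).
\end{align}
On $E_i$, the instants $g_i+lT$ are known at time $\tau_i$, and lie at least $\eta T$ later. Restarting at $\tau_i$ and using Lemma~\ref{lem:indep}, on $E_i$ we get
\begin{align}\label{eq:cond}
\bbE[\phi_i\mid\cF_{\tau_i}]\ge\bbE\big[\min\{R,\max_{l\le k}\epsilon_l\}^2\big]-o(1).
\end{align}

Let $Y_i=\mathbf 1_{E_i}(\phi_i-\bbE[\phi_i\mid\cF_{\tau_i}])$. If $i'\ge i+4k$, then (b) gives $\tau_{i'}\ge g_i+2kT$ on $E_{i'}$. Thus $Y_i\mathbf 1_{E_{i'}}$ is $\cF_{\tau_{i'}}$-measurable, and $\bbE[Y_iY_{i'}]=0$. The $Y_i$ are bounded, so the sum of the first $n$ has second moment $O(n)$. Chebyshev's inequality and the Borel--Cantelli lemma along the squares, together with boundedness, give $\frac1n\sum_{i\le n}Y_i\to0$ a.s. Combining this with \eqref{eq:phi}, \eqref{eq:cond} and the density of the $E_i$ proves the lemma with $V_k$ replaced by its truncation at $R$. As $R$ is arbitrary, the lemma follows.

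\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Let $\xi_i$ be the conditional expectation of $x_i$ given the restrictions of $\cA_{i-b},\dots,\cA_{i+L_i}$ to $[-R,R]$, clipped to $[-R,R]$. By martingale convergence, $\xi_i\to x_i$ in $L^2$ as $R\to\infty$. Let $\hat x_i$ be the point of $\cA_i$ nearest to $\xi_i$, with ties broken to the left. Then $|\hat x_i-x_i|\le2|\xi_i-x_i|$. Fix $R$ so that $(\hat x_i)$ has cost at most $B+\eta/2$.

Now compute $\xi_i$ and $\hat x_i$ with $\cA-lT$ in place of each layer $\cA_l$, and select $\hat g_i=iT+\hat x_i\in\cA$. We have $|\hat x_i|\le2R+d(iT,\cA)$, and the last term is distributed as $\epsilon$. So the $\hat x_i^2$ are uniformly integrable in $T$. The same bound shows that, outside an event of arbitrarily small probability, $(\hat x_{i-1},\hat x_i)$ depends only on a fixed number of bounded windows. By Lemma~\ref{lem:indep}, $\bbE[(\hat x_i-\hat x_{i-1})^2]$ converges to its value for independent layers as $T\to\infty$.

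The target $t_i=iT+\xi_i$ is known at time $(i+L_i)T+R$. Given the target, its nearest packet is known at time $t_i+d(t_i,\cA)$. Transmit at the later of these two times, $s_i$. For $T>2R$, the targets increase. Since $t\mapsto t+d(t,\cA)$ is non-decreasing, both $\hat g_i$ and $s_i$ are non-decreasing. Moreover,
\[
0\le s_i-\hat g_i\le L_iT+3R+2d(iT,\cA).
\]

Start from $i=b+1$, and skip any index with $\hat g_i<0$ or $\hat g_i=\hat g_{i-1}$. A repetition requires $d((i-1)T,\cA)+d(iT,\cA)\ge T-4R$, which has probability $o(T^{-2})$ since $V<\infty$. As $\cA$ is mixing, the ergodic theorem applies to all the averages involved. Skipping repetitions removes non-negative terms from the sums, and multiplies the number of packets by $1-o(T^{-2})$. This gives the three claims.

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We build the rules from \emph{moves}. A move starts from a point $z$ determined by the earlier layers, and chooses points in the next one or two layers. Its cost is the expected sum of its squared steps, starting at $z$. By stationarity, its displacements relative to $z$ are independent of the past, so we describe it for $z=0$. Both moves below are symmetric under reflection, so their displacements have mean $0$.

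A \emph{single move} chooses the nearest point of the next layer, and costs $V$.

\subsection{The pair move for Poisson layers}

Take $\mu=1$. Let $-a$ and $b$ be the neighbours of $0$ in the first layer, and let $d_1,d_2$ be their distances to the second layer. Choose $-a$ if $a+d_1<b+d_2$, and $b$ otherwise. Then move to the nearest point of the second layer.

The length $H=a+b$ has density $he^{-h}$. Given $H$, the difference $u=a-b$ is uniform on $[-H,H]$ and independent of $(d_1,d_2)$. Put $D=d_1-d_2\in[-H,H]$. The average of the two possible costs $a^2+d_1^2$ and $b^2+d_2^2$ has mean $5/2$. Their difference is $Hu+D(d_1+d_2)$, and the first is chosen when $u<-D$. Integrating over $u$, the move costs
\begin{align}\label{eq:pair}
\frac52+\frac{\bbE[D^2]-\bbE[H^2]}4-\frac12\bbE\Big[\frac{D^2(d_1+d_2)}H\Big].
\end{align}

For $v,w\ge0$, put $s=v+w$ and $t=|v-w|$. The length of $[-v,v]\cup[H-w,H+w]$ gives
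\[
S_H:=\bbP(d_1>v,d_2>w\mid H)=e^{-s-\min\{s,\max\{t,H\}\}}.
\]
Hence $S_0-S_H=e^{-s}\int_t^se^{-z}\mathbf 1\{z<H\}\,dz$. Expanding the powers of $D$,
\begin{align*}
\bbE[D^2\mid H]&=2\iint(S_0-S_H)\,dv\,dw,\\
\bbE[D^2(d_1+d_2)\mid H]&=2\iint s(S_0-S_H)\,dv\,dw .
\end{align*}
Here $dv\,dw$ becomes $ds\,dt$ on $0\le t\le s$. Using $\bbP(H>z)=(1+z)e^{-z}$ and $\bbE[H^{-1};H>z]=e^{-z}$, we find
\[
\bbE[D^2]=\bbE\Big[\frac{D^2(d_1+d_2)}H\Big]=2\int_0^\infty\! z(1+z)e^{-3z}dz=\frac{10}{27}.
\]
Since $\bbE[H^2]=6$, the cost \eqref{eq:pair} equals $49/54$. This is $5/54$ less than the cost of two single moves.

\subsection{Combining the moves}

Fix a finite list of moves, and form a period by repeating it $n$ times. Start the first move of each period from $0$. Start each later move from $(1-\kappa)x$, where $x$ is the last chosen point and $\kappa=n^{-1/2}$. Let $v$ bound the second moment of the net displacement of a move. As the displacements have mean $0$, we have $\bbE[x^2]\le v/\kappa$ after every move. Shrinking thus adds at most $\kappa v$ to the cost of each move, and restarting adds at most $v/\kappa$ per period. The additional cost per layer tends to $0$ as $n\to\infty$.

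Single moves alone prove part 1. For part 2, use a list in which a fraction $L$ of the layers begin a pair move. These layers have $L_i=1$, and all others have $L_i=0$.

\section{Proof of Lemma~\ref{lem:multi}}\label{app:multi}

By induction on the level, the values $y_j(c)$ depend only on the layers belonging to $c$. On a segment, $y$ therefore depends only on the $4k$ layers belonging to its two cuts. Since $y$ is bounded, Algorithm~\ref{alg} is a rule with period $2k$ and $L_i=3k$. We will repeatedly use
\begin{align}\label{eq:range}
0\le h_j\le4\ell_j,\qquad0\le\sum_{l<j}h_l\le\ell_j .
\end{align}

\subsection{Probability of finding holes}

Define $p_j=24\ell_j\bbP(X>\ell_{j-1})/\mu$ and $P_j=2\sum_{l\ge j}p_l$. By \eqref{eq:q}, $p_j\le240\,q(\ell_j/20)$. Comparing with \eqref{eq:V} and \eqref{eq:M} on the intervals $[\ell_j/100,\ell_j/20]$ gives $\sum\ell_j^2p_j\le CV$ and $\sum\ell_j^2p_j^2\le CM$. Now $\ell_jP_j=2\sum_{l\ge j}5^{j-l}\ell_lp_l$. Exchanging sums for the first bound below, and using Young's inequality for the second, we get
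\begin{align}\label{eq:sums}
\sum_{j\ge1}\ell_j^2P_j\le CV,\qquad\sum_{j\ge1}\ell_j^2P_j^2\le CM .
\end{align}
Also, $\ell_0^2\le16M$, since $\bbP(\min(\epsilon,\epsilon')>\ell_0/2)=1/4$.

\begin{proposition}\label{prop:holes}
Fix a $j$-window and a $j'$-window. In one layer, a level-$j$ hole meets the first window with probability at most $p_j$. The probability that, in addition, a different hole of level $j'$ meets the second window is at most $2p_jp_{j'}$.
\end{proposition}
\begin{IEEEproof}
The definition of $\ell_0$ gives $\bbE[\min(X,t)]\ge\mu/2$ for $t\ge\ell_0$. Apply Wald's identity to the inter-generation times truncated at $t$. Wherever the process starts, the expected number of points in a closed interval of length $t\ge\ell_0$ is then at most $2t/\bbE[\min(X,t)]\le4t/\mu$. A level-$j$ hole meeting the first window starts in a fixed interval of length $6\ell_j$, so the expected number of such holes is at most $p_j$. For two holes, restart at the right end of the left one, and sum over the two possible orders.
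\end{IEEEproof}

The windows of the algorithm are random, so this does not apply directly. Call a layer \emph{$j$-hit} if a hole is found in it at some level $\ge j$.

\begin{proposition}\label{prop:hit}
Any $n$ given distinct layers are all $j$-hit with probability at most $P_j^n$. In a given layer, two or more holes are found at levels $\ge j$ with probability at most $40P_j^2$.
\end{proposition}
\begin{IEEEproof}
The function $y$ depends on a layer only through the holes found in it. We show that the probability that layers $i_1,\dots,i_n$ have their first holes found at levels $j_1\ge\dots\ge j_n$, respectively, is at most $\prod_a2p_{j_a}$. We use induction on $n$, and allow any of the other layers to be replaced by the hole-free set $\bbR$.

Run the algorithm also with layer $i_n$ replaced by $\bbR$. On the event considered, the two runs have the same windows at all levels $\ge j_n$. So the event for $i_1,\dots,i_{n-1}$ occurs in the modified run, and a level-$j_n$ hole of $\cA_{i_n}$ meets one of two windows of that run. The modified run is independent of $\cA_{i_n}$. Proposition~\ref{prop:holes} supplies the factor $2p_{j_n}$, and completes the induction. Summing over the levels proves the first claim.

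For the second, condition on all other layers. Suppose that the first two holes are found at levels $l\ge l'\ge j$. Nothing is found above level $l$, so the two $l$-windows are determined. If $l'<l$, the algorithm uses only the following facts about the first hole: which lane of the main window it meets, if any; whether it meets the probe window; and which lane of that window it meets, if any. There are at most $20$ outcomes, and each determines the two $l'$-windows. So in either case, the two holes meet one of at most $80$ determined pairs of windows. This has probability at most $160p_lp_{l'}$. Sum over $l$ and $l'$.
\end{IEEEproof}

\subsection{Distance from $y(i)$ to layer $i$}

Suppose that $y(i)$ lies in a hole of level $j\le J$. By \eqref{eq:range}, $y(i)$ is in the main $j$-window, so this hole is found. If the layer were $j$-active, then by \eqref{eq:range}, $y(i)$ would lie in a lane that misses the hole. Hence at least two holes are found at levels $\ge j$. If instead the hole has level $j>J$, then it meets the fixed window $[0,5\ell_j]$. Holes without a level have length at most $\ell_0$. Thus,
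\begin{align}\label{eq:dist}
\bbE[d(y(i),\cA_i)^2]&\le\ell_0^2+40\sum_{j\le J}\ell_j^2P_j^2+\sum_{j>J}\ell_j^2p_j\nonumber\\
&\le CM
\end{align}
for large $J$, since the last sum tends to $0$.

\subsection{Changes of lane}

Fix a segment. Let $G_j$ be the sum of the reciprocal lengths of its level-$j$ pieces on which $h_j$ is not constant.

\begin{proposition}\label{prop:G}
$\bbE[G_j]\le32P_j+18kP_j^2$.
\end{proposition}
\begin{IEEEproof}
If $P_j=0$, then a.s.\ $h_j\equiv0$. Otherwise, we divide the non-constant pieces into three classes, writing $s$ for the length of a piece. All probabilities are bounded by Proposition~\ref{prop:hit}.

\emph{(i) $s\ge k/2$.} There are at most four such pieces. There are none unless one of the $4k$ layers belonging to the two cuts is $j$-hit. They contribute at most $(8/k)\cdot4kP_j=32P_j$ to $\bbE[G_j]$.

\emph{(ii) $s<k/2$, and the piece is within distance $s$ of a cut $c$.} Its end farther from $c$ is a $j$-active layer $i$, at distance $u\in[s,2s]$ from $c$. We claim that another $j$-hit layer of the segment lies within $3u$ of $c$.

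If the piece does not touch $c$, then its other end is such a layer. If it touches $c$ and is not short, then the next piece has length at most $s$, and ends at such a layer. Finally, suppose that it touches $c$ and is short, and that the claim fails. At each level $l>j$, the piece of this segment touching $c$ is then longer than $3u$, because layer $i$ is not $l$-active and $3u<2k$. Step 4 gives $h_l(i)=h_l(c)$. Hence the main and probe $j$-windows of layer $i$ coincide, and Step 2 selects its hole. So $h_j(c)$ is allowed for layer $i$, and Step 3 makes $h_j$ constant on the piece. This contradiction proves the claim.

There are two choices of $c$, and at most $k$ choices of $i$ for each. Given these, there is at most one piece, with $1/s\le2/u$, and at most $3u$ choices of the other layer. The contribution is at most $12kP_j^2$.

\emph{(iii) The remaining pieces.} Both ends are $j$-active layers. The piece is not short, since $h_j$ is not constant on it. So an adjacent piece has length at most $s$. Both cuts are farther away than $s$, so that adjacent piece ends at a third $j$-active layer.

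The expected number of $j$-active layers in the segment is at most $2kP_j$. Hence pieces with $s>1/P_j$ contribute at most $2kP_j^2$. For each integer $s\le1/P_j$, there are at most $2k$ positions for the piece, and $2s$ for the third layer. These pieces contribute at most
\[
\sum_{s\le1/P_j}\frac1s\cdot2k\cdot2s\,P_j^3\le4kP_j^2 .
\]
Adding the three classes proves the proposition.
\end{IEEEproof}

\subsection{Cost of the rule}

We have $y'^2=\sum_jh_j'\,(h_j+2\sum_{l<j}h_l)'$. On a piece of length $s$, the derivative $h_j'$ vanishes outside the middle third. On that third, it is a constant of absolute value at most $12\ell_j/s$. By \eqref{eq:range}, the function $h_j+2\sum_{l<j}h_l$ has a net change of at most $6\ell_j$ across it. Integrating over the segment,
\[
\int y'^2\le72\sum_j\ell_j^2G_j .
\]
By Proposition~\ref{prop:G} and \eqref{eq:sums}, the right side has mean at most $C(V+kM)$. By the Cauchy--Schwarz inequality and periodicity, the average of $\bbE[(y(i)-y(i-1))^2]$ over a period is therefore at most $C(M+V/k)$. Finally,
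\begin{align*}
(x_i-x_{i-1})^2\le{}&3(y(i)-y(i-1))^2+3d(y(i),\cA_i)^2\\
&+3d(y(i-1),\cA_{i-1})^2,
\end{align*}
and \eqref{eq:dist} completes the proof of Lemma~\ref{lem:multi}.

\end{document}
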